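# HOW MUCH MEMORY THE EXTENDED BARZILAI-BORWEIN METHOD NEEDS TO CONVERGE WITHOUT LINE SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract:** The extended Barzilai-Borwein method takes its reciprocal step size to be a convex combination of the secant quotients of the last $m$ steps. On nonquadratic functions it is used with a line search. We ask whether a good choice of the weights can replace the line search on smooth strongly convex functions with condition number $\kappa$. We show that the memory needed for this, uniformly in the dimension, is $(\log\kappa)^{1/2+o(1)}$. An explicit rule, which uses function values and a bound $\kappa$ on the condition number, converges globally with $m=O(\sqrt{\log\kappa\,\log\log\kappa})$ in $\kappa^{1+o(1)}\log(1/\epsilon)$ iterations. Conversely, every deterministic choice of weights with memory $m$ diverges on some function whose condition number and dimension are at most $\exp(O(m^2\log 2m))$. This holds even if the weights may depend on the whole history and on the minimizer.

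**Key words:** *unconstrained minimization, Barzilai-Borwein method, gradient method with retards, global convergence, resisting oracle*

**Mathematics Subject Classification:** *90C25, 90C30, 90C60, 65K05*

## 1 Introduction

Let $\mathcal F(\mu,L)$ be the class of $\mu$-strongly convex functions on $\mathbf R^n$ with $L$-Lipschitz gradient, and put $\kappa=L/\mu$. This paper concerns the minimization of $f\in\mathcal F(\mu,L)$ by the iteration

$$x_{k+1}=x_k-h_kg_k,\qquad h_k=1/\alpha_k, \tag{1.1}$$

where $g_k=\nabla f(x_k)$. We write $f_k=f(x_k)$, and denote the minimizer and the minimum by $x_*$ and $f_*$.

With $s_j=x_{j+1}-x_j$ and $y_j=g_{j+1}-g_j$, the two secant quotients

$$a_j=\frac{s_j^Ty_j}{s_j^Ts_j},\qquad b_j=\frac{y_j^Ty_j}{s_j^Ty_j}$$

satisfy $\mu\le a_j\le b_j\le L$. Barzilai and Borwein [1] took $\alpha_k=a_{k-1}$ or $b_{k-1}$. Raydan [13] proved convergence on strictly convex quadratics, and Friedlander et al. [6] extended this to older quotients. Narushima, Wakamatsu and Yabe [9] allowed convex combinations of the quotients of the last $m$ steps, and called the result the extended Barzilai-Borwein (EBB) method. They proved convergence on quadratics. For other functions they added a nonmonotone line search, as Raydan [14] had done, and they left the choice of the parameters open.

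If the weights may change with $k$, the EBB family is described by

$$A_k\le\alpha_k\le B_k\quad(k\ge1),\qquad A_k=\min_j a_j,\quad B_k=\max_j b_j, \tag{1.2}$$

where $\max\{0,k-m\}\le j\le k-1$. A *rule of memory $m$* is any deterministic way of choosing $\alpha_0>0$, and then $\alpha_k$ in (1.2), from the data $(x_j,f_j,g_j)_{j\le k}$. Examples include the cyclic method [3], the adaptive methods ABB [17] and ABB$_{\min1}$ [5], and the deterministic members of the family in [4].

Without a line search, the original method converges locally (see Yang and Yuan [16] for the sharp rate), but Burdakov, Dai and Huang [2] showed that it can cycle on a strongly convex function. The remedies in [2, 7, 11, 18], most of which build on Malitsky and Mishchenko [8], bound the step length, damp the step size or limit its growth. In doing so they leave the interval (1.2). The example of [2] concerns one particular rule, so it does not tell us whether leaving (1.2) is necessary.

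Let $m_*(\kappa)$ be the least $m$ for which some rule of memory $m$ converges on every $f\in\mathcal F(\mu,\kappa\mu)$, in every dimension and from every starting point. Our main result determines this number up to a factor $\log\log\kappa$.

**Theorem 1.1.** *There are absolute constants $c,C>0$ such that, for all sufficiently large $\kappa$,*

$$c\sqrt{\frac{\log\kappa}{\log\log\kappa}}\ \le\ m_*(\kappa)\ \le\ C\sqrt{\log\kappa\,\log\log\kappa}.$$

*The upper bound is attained by an explicit rule, with parameters depending only on $\kappa$, which reduces $\|x_1-x_*\|$ by a factor $\epsilon\le1/2$ in $\kappa^{1+o(1)}\log(1/\epsilon)$ iterations.*

In particular, no rule of bounded memory converges on all smooth strongly convex functions. On the other hand, any memory that tends to infinity is enough, without knowledge of $\kappa$ (Corollary 3.8).

Section 2 presents the convergent rule. Section 3 constructs a function on which a given rule diverges, and completes the proof of Theorem 1.1. Section 4 lists what remains open.

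## 2 A Choice of Weights Which Needs No Line Search

The rule keeps a target step length $r_k$ and takes the admissible step whose length is closest to it. The target decays slowly. It is replenished by the gap to the best value found so far, in the spirit of Polyak's step size [12], and by improvements of that value.

**Algorithm TEBB (EBB with a target length).**

**Step 0.** Choose $x_0$, $\alpha_0>0$, integers $m,N\ge2$ and $\theta\ge1$. Compute $x_1$ by (1.1). Set $\bar f_1=f_1$, $r_1=\|g_1\|/B_1$ and $k=1$.

**Step 1.** Let $\alpha_k$ be the point of $[A_k,B_k]$ nearest to $\|g_k\|/r_k$.

**Step 2.** Compute $x_{k+1}$ by (1.1) and set $\bar f_{k+1}=\min\{\bar f_k,f_{k+1}\}$.

**Step 3.** Define $r_{k+1}>0$ by

$$r_{k+1}^2=\Big(1-\frac1N\Big)r_k^2+h_k\Big(\frac{f_k-\bar f_k}{60N}+\theta^2(\bar f_k-\bar f_{k+1})\Big). \tag{2.1}$$

Increase $k$ by one and return to Step 1.

The algorithm stops if a gradient vanishes, and we disregard this case. Each $\alpha_k$ is a convex combination of two stored quotients. An iteration needs one gradient and one function value, and no step is rejected.

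Let $R_k=\|g_k\|/B_k$ be the shortest admissible step length. Step 1 gives

$$\|s_k\|\le\max\{r_k,R_k\},\qquad \alpha_k<B_k\Rightarrow\|s_k\|\le r_k,\qquad \alpha_k>A_k\Rightarrow\|s_k\|\ge r_k. \tag{2.2}$$

### 2.1 Loss of the Largest Quotient

The danger is that $R_k$ jumps when the largest quotient leaves the memory. We show that it cannot jump far beyond the target.

**Lemma 2.1.** *Let $B\ge b_k$ and $t=h_kB$. Then*

$$\|g_{k+1}\|\le\max\{1,t-1\}\|g_k\|,\qquad (2-t)\,g_k^Tg_{k+1}\ge\|g_{k+1}\|^2+(1-t)\|g_k\|^2. \tag{2.3}$$

*If $t\le1$, then also $\|g_{k+1}\|\ge(1-t)\|g_k\|$ and $f_k-f_{k+1}\ge h_k\|g_{k+1}\|^2$.*

*Proof.* The inequality $b_k\le B$ reads $\|y_k\|^2\le-t\,g_k^Ty_k$. Expanding it gives the second inequality in (2.3). It can also be written as $\|g_{k+1}-(1-t/2)g_k\|\le(t/2)\|g_k\|$, which gives both bounds on $\|g_{k+1}\|$. For $t\le1$, (2.3) yields $g_k^Tg_{k+1}\ge\|g_{k+1}\|^2$. The last assertion follows from the convexity inequality

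$$f_k-f_{k+1}\ge h_k\,g_k^Tg_{k+1}, \tag{2.4}$$

which is also the basis of the analysis in [8]. □

**Lemma 2.2.** *Let $N\ge2$, $l\le N$ and $\nu=1/(240N)$. Let $t_j,u_j,F_j$ $(0\le j\le l)$ be positive, and put $E_j=\sum_{i<j}t_iF_i$. Suppose that $t_0u_0^2\ge N^{-N}F_0$ and*

$$t_j<1,\qquad t_j^2u_j^2\ge\nu E_j\qquad(j\le l),$$
$$(1-t_j)u_j\le u_{j+1}\le u_j,\qquad F_j-F_{j+1}\ge t_ju_{j+1}^2\qquad(j<l).$$

*Then $l\le C_0\sqrt N\log N$ for an absolute constant $C_0$.*

*Proof.* For $1\le j<l$ we have

$$\Big(\frac{E_{j+1}}{E_j}-1\Big)\Big(1-\frac{F_{j+1}}{F_j}\Big)\ge\frac{t_j^2u_{j+1}^2}{E_j}\ge\nu\frac{u_{j+1}^2}{u_j^2}.$$

By the arithmetic-geometric mean inequality,

$$u_{j+1}\ge u_j/2\quad\Longrightarrow\quad E_{j+1}/F_{j+1}\ge(1+\sqrt\nu)\,E_j/F_j. \tag{2.5}$$

Let $j_0$ be the first index with $E_j\ge u_j^2/N^2$, or $l+1$ if there is none.

For $j\le j_0-2$ we have $t_j^2u_{j+1}^2\le t_jF_j\le E_{j+1}<u_{j+1}^2/N^2$. Hence $t_j<1/N$, and $u_j\ge u_0/4$ for $j<j_0$. Put $Y_j=E_ju_0^2/F_j^2$. For $1\le j\le j_0-2$, the bound $F_j\ge t_ju_{j+1}^2\ge\sqrt{\nu E_j}\,u_0/16$ gives $Y_j\le256/\nu$.

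On the other hand, $Y_{j+1}\ge t_ju_0^2/F_j$. Thus $Y_1\ge N^{-N}$ and $Y_{j+1}\ge\sqrt{\nu Y_j}$, so that $Y_j\ge\nu/N$ at $j=1+\lceil\log_2N\rceil$. From then on, up to the index $j_0-2$, (2.5) shows that $Y_j$ grows by a factor at least $1+\sqrt\nu$ per step. Therefore $j_0=O(\sqrt N\log N)$.

Now let $j_0\le j\le l$ and $u=u_{j_0}$. Then

$$u^2/N^2\le E_j\le u^2/\nu,\qquad \sqrt\nu\,u/N\le u_j\le u,\qquad t_j\ge\sqrt\nu/N.$$

For $j<l$ we also have $t_ju_{j+1}^2\le F_j\le E_{j+1}/t_j$. So $E_j/(F_ju_j)$ varies by at most a factor $N^{O(1)}$ over $j_0\le j<l$. It grows by at least $1+\sqrt\nu$ at each step, either by (2.5) or because $u_j$ is halved. Hence $l-j_0=O(\sqrt N\log N)$. □

In the rest of this section we assume that

$$2C_0\sqrt N\log N+9\le m\le N,\qquad \kappa\le\min\{N^N,\theta^{m/3}\}. \tag{2.6}$$

**Lemma 2.3.** *If $B_k<B_{k-1}$, then $R_k\le2r_k$.*

*Proof.* Put $B=B_k$ and $I=\{k-m,\dots,k-1\}$. The quotient which has just been dropped satisfies $b_{k-m-1}>B$. Hence $b_j\le B<B_j$ for $j\in I$. Since $(1-1/N)^m\ge1/4$, we also have $r_j\le2r_k$ for $j\in I$.

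Suppose that $h_jB\ge1$ for some $j\in I$, and take the last such $j$. Then $\alpha_j<B_j$, so Lemma 2.1 and (2.2) give

$$R_k\le\|g_{j+1}\|/B\le\|s_j\|\le r_j\le2r_k.$$

It remains to exclude the case in which $h_jB<1$ for all $j\in I$. In that case $f_j-f_{j+1}\ge h_j\|g_{j+1}\|^2$ on $I$. For $j>k-m$ we have $A_j\le a_{j-1}\le B<\alpha_j$, so $\|s_j\|\ge r_j$. Let $j_1=k-m+\lceil m/2\rceil$.

*Case (i): $f_j=\bar f_j$ for some $j\in I$ with $j\le j_1$.* The same equality then holds for all later $j\in I$. For these indices (2.1) gives $r_{j+1}\ge\theta h_j\|g_{j+1}\|$, so $h_{j+1}\ge\theta h_j$ as long as $j+1\in I$. Hence $h_{k-1}\ge\theta^{m/3}/L\ge1/\mu$. This contradicts $h_{k-1}B<1$.

*Case (ii): $f_j>\bar f_j$ for $k-m\le j\le j_1$.* Then $\bar f_j$ is a constant $\bar f$ on this range. For $k-m<j\le j_1$ put

$$t_j=h_jB,\qquad u_j=\|g_j\|/B,\qquad F_j=(f_j-\bar f)/B,$$

and renumber from zero. By (2.1), $t_j^2u_j^2=\|s_j\|^2\ge r_j^2\ge\nu E_j$. Strong convexity gives $t_ju_j^2/F_j\ge h_j\|g_j\|^2/(f_j-f_*)\ge2/\kappa$. The other hypotheses of Lemma 2.2 follow from Lemma 2.1. Thus $\lceil m/2\rceil-1\le C_0\sqrt N\log N$, contrary to (2.6). □

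### 2.2 Global Convergence

**Theorem 2.4.** *Let $f\in\mathcal F(\mu,L)$ and assume (2.6). For every $x_0$ and $\alpha_0>0$, Algorithm TEBB satisfies*

$$\|x_k-x_*\|^2\le24N\theta^2\kappa^2\Big(1-\frac1{64N\theta^2\kappa}\Big)^{k-1}\|x_1-x_*\|^2\qquad(k\ge1).$$

*Proof.* Define

$$G_k=h_k(f_k-f_*),\qquad X_k=(R_k^2-4r_k^2)_+,\qquad \omega_k=N+\frac{\log(L/B_k)}{\log N}\in[N,2N].$$

We first show that

$$\omega_{k+1}X_{k+1}\le(\omega_k-1)X_k+8r_k^2+\tfrac65G_k. \tag{2.7}$$

If $B_{k+1}<B_k$, then $X_{k+1}=0$ by Lemma 2.3. If $B_{k+1}\ge B_k$ and $R_k\le r_k$, then Lemma 2.1 gives $R_{k+1}\le\max\{R_k,\|s_k\|\}\le r_k\le2r_{k+1}$, and again $X_{k+1}=0$.

In the remaining case $\alpha_k=B_k$ and $t:=B_{k+1}/B_k\ge1$. Lemma 2.1 gives

$$R_{k+1}\le\max\{1/t,\,1-1/t\}R_k. \tag{2.8}$$

Hence $X_{k+1}\le X_k+4r_k^2/N$, and also $\omega_{k+1}\le\omega_k$. There are three possibilities.

- If $t\ge N$, then $\omega_{k+1}\le\omega_k-1$.
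- If $R_{k+1}^2\le(1-1/N)R_k^2$, then $X_{k+1}\le(1-1/N)X_k$.
- If neither holds, (2.8) forces $t<2$ and then $t^2<N/(N-1)$. Since $\|g_{k+1}\|^2>(1-1/N)t^2\|g_k\|^2$, (2.3) gives $g_k^Tg_{k+1}\ge(1-t^2/N)\|g_k\|^2\ge\frac56\|g_k\|^2$. By (2.4), $X_k\le R_k^2\le\frac65G_k$.

Each of them implies (2.7).

Now let

$$V_k=\|x_k-x_*\|^2+\tfrac54\omega_kX_k+15Nr_k^2+15N\theta^2(\bar f_k-f_*)/\mu.$$

Convexity and (2.2) give $\|x_{k+1}-x_*\|^2\le\|x_k-x_*\|^2-2G_k+4r_k^2+X_k$. Combining this with (2.7), (2.1) and $h_k\le1/\mu$, we obtain

$$V_{k+1}\le V_k-\tfrac14G_k-\tfrac14X_k-r_k^2.$$

Since $h_k\ge1/L$, we have $\|x_k-x_*\|^2\le2\kappa G_k$ and $(\bar f_k-f_*)/\mu\le\kappa G_k$. Therefore $V_k-V_{k+1}\ge V_k/(64N\theta^2\kappa)$. Finally, $X_1=0$ and $r_1\le\kappa\|x_1-x_*\|$, so $V_1\le24N\theta^2\kappa^2\|x_1-x_*\|^2$. □

## 3 Divergence of Every Rule with Bounded Memory

We fix a rule of memory $m$ and build $f$ while the rule runs, in the manner of the resisting oracles of Nemirovsky and Yudin [10]. Apart from the notation of Section 1, the symbols of this section are independent of those of Section 2.

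The idea is as follows. At distance $D$ from the minimizer, a nearly affine region forces the rule to take a step of length at least of order $D/m$. Steeper and steeper walls then make it repeat a step of this order about $m^2$ times. Each wall is tilted by an angle of order $1/m$, so the iterate drifts outward by a large multiple of $D$. It then returns to a region of low curvature and is kept there until the large quotients have left the memory. This allows the process to be repeated with the same Lipschitz constant.

### 3.1 Preliminaries

The following is the sufficiency part of the interpolation theorem of Taylor, Hendrickx and Glineur [15]. We include the proof because our data set is infinite.

**Lemma 3.1.** *Suppose that triples $(x_j,\psi_j,p_j)$ satisfy*

$$\Delta_{jk}:=\psi_k-\psi_j-p_j^T(x_k-x_j)\ge\frac{\|p_k-p_j\|^2}{2L_0}\qquad\text{for all }j,k. \tag{3.1}$$

*Then some convex $\psi$ with $L_0$-Lipschitz gradient satisfies $\psi(x_j)=\psi_j$ and $\nabla\psi(x_j)=p_j$ for all $j$.*

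*Proof.* Let $F(y)=\sup_j\{\psi_j+p_j^T(y-x_j)+\|p_j\|^2/(2L_0)\}$. By (3.1), the supremum at $y=x_k-p_k/L_0$ is attained by $j=k$, so $p_k$ is a subgradient there. The Moreau envelope $\psi(x)=\min_y\{F(y)+L_0\|x-y\|^2/2\}$ has the required properties. □

Below, $C$ and the constants in $O(\cdot)$ are absolute. They do not depend on $P$, which is a further absolute constant chosen sufficiently large. Put

$$\tau=\frac1{P^3m},\qquad \varepsilon=\frac\tau{P^3},\qquad N=\Big\lfloor\frac1{P\varepsilon^2}\Big\rfloor,\qquad \Lambda=\frac{P^2}{\tau^2},\qquad q=\exp(-9\varepsilon^2),$$
$$c_i=64^m\Lambda^4\varepsilon^{-12(i+1)},\qquad K=c_N,\qquad \eta=\frac{\varepsilon}{16000K},\qquad J=\lceil K^3\rceil.$$

Then $q^N\ge1/2$ and $\log K\le C_Pm^2\log2m$, where $C_P$ depends only on $P$.

**Lemma 3.2.** *Let $0\le j<i\le N$, and let $t_0,\dots,t_{i-1}>0$ satisfy $t_{l+1}\ge qt_l$. Then*

$$\sum_{l=j}^{i-1}t_l\Big((-1)^{i-l-1}\exp\big(-6\varepsilon^2(i-l)^2\big)-\varepsilon^2\Big)\ge q\varepsilon^2t_{i-1}.$$

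*Proof.* Put $E_l=q^{-l}\exp(-6\varepsilon^2l^2)$. The numbers $q^lt_{i-l}$ are nonincreasing in $l$, and $q^{-l}\le2$. By Abel summation it suffices to prove that

$$\sum_{l=1}^M(-1)^{l-1}E_l\ge(2M+1)\varepsilon^2\qquad(1\le M\le N).$$

This is clear for $M=1$. Since $\log(E_l/E_{l+1})=(12l-3)\varepsilon^2$, the sequence $E_l$ decreases. For $l\le l_0:=\lfloor1/(10\varepsilon)\rfloor$ we have $E_{l+1}\ge0.9$, and so $E_l-E_{l+1}\ge8l\varepsilon^2$.

Group the terms in pairs. For $2\le M\le l_0+1$ the sum is at least $8\lfloor M/2\rfloor^2\varepsilon^2\ge(2M+1)\varepsilon^2$. For larger $M$ it is at least $2l_0^2\varepsilon^2\ge1/60\ge(2N+1)\varepsilon^2$. □

### 3.2 Construction

We take $\mu=1/K$ and seek $f=\psi+\frac\mu2\|\cdot\|^2$. At each $x_k$ we give an *answer* $(\psi_k,p_k)$, consisting of the value and the gradient of a convex function called a *piece*. Then

$$x_{k+1}=(1-\mu h_k)x_k-h_kp_k. \tag{3.2}$$

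The only property of the rule that we use is

$$1/B_k\le h_k\le1/\mu\qquad(k\ge1). \tag{3.3}$$

In particular, a component of $x_k$ orthogonal to $p_k$ is multiplied by a number in $[0,1]$. We say that it *shrinks*.

The construction maintains a subspace $S$ with orthogonal projector $\Pi$, a unit vector $e\in S$, a vector $r\perp S$ with $\|r\|\le1$, and a sum of *walls*

$$W(x)=\sum_ic_i(u_i^Tx-\xi_i)_+^2,\qquad u_i\in S,\quad\|u_i\|\le2,\quad u_i^Te=-\varepsilon,\quad\xi_i\ge0.$$

The indices lie in $\{0,\dots,N\}$, so $\nabla W$ is $16K$-Lipschitz. We use the following functions of $x$:

$$z=e^Tx,\qquad\rho=r^Tx,\qquad\delta=\frac{z+\rho}3,\qquad Q=(z-\rho)^2+\rho^2+2\|\Pi x-ze\|^2.$$

They satisfy $\|\Pi x\|^2\le2Q$ and $\delta\le\sqrt Q$.

Vectors are *fresh* at time $k$ if they are orthogonal to $x_j$, and to the subspace $S$ and all named vectors in use at time $j$, for $k-J\le j\le k$. If $n\ge K^5$, a fresh subspace of dimension $N+2$ is always available. Each answered point is also given a *scale* $d_k$.

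We start in a wall phase, with $x_0\neq0$, $S=\operatorname{span}\{x_0\}$, $e=x_0/\|x_0\|$, $r=0$ and $W=0$.

**Wall phase.** At the first point set $\sigma=\delta^2/20$. At each point $x_k$, including the first, increase $\sigma$ by $2\eta\delta(x_k)^2$ and test whether $W(x_k)\ge Q(x_k)-\sigma$. If so, answer with $W$ and put $d_k=\delta(x_k)$. If not, begin an affine phase at $\bar x=x_k$.

**Affine phase.** Put $D=\sqrt{Q(\bar x)}$ and $\bar\delta=\delta(\bar x)$. All points of this phase have scale $D$. Take fresh orthonormal vectors $v,w$ and let

$$\beta(x)=Q(\bar x)+\nabla Q(\bar x)^T(x-\bar x)-\sigma+\eta\bar\delta^2+PD\,w^Tx-D\,v^Tx.$$

The pieces have the form $\beta+\zeta$. Number the points of the phase $0,1,2,\dots$. A piece created at point $i$ with offset $o$ has

$$\zeta(x)=o+\Lambda D\,w_i^Tx\quad\text{if }i<m,\qquad\qquad\zeta(x)=o\quad\text{if }i\ge m,$$

where $w_i$ is a fresh unit vector. We call these pieces *steep* and *flat*, respectively.

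At $\bar x$ create a piece with offset $0$, answer with it, and set $[o_-,o_+]=[-D^2/10,0]$. After each step with $h_k<\tau$, let $o'$ be the midpoint of this interval and proceed as follows.

- If the current piece has $\zeta(x_{k+1})\ge o'$, answer with it and set $o_+:=o'$.
- Otherwise set $o_-:=o'$ and $o_+:=(o'+o_+)/2$. Create a piece with offset $o_+$ and answer with it.

Put $H=0$ at $\bar x$, and update $H:=(1-\mu h_k)H+h_k$ at each step. The first step with $h_k\ge\tau$ ends the phase, and we call $x_{k+1}$ its *end point*. The next phase begins there, as follows.

- If the last piece was flat and $H\le1/7$ at the end point, begin a zigzag phase.
- If it was flat and $H>1/7$, set $r:=-w$ and begin a wall phase.
- If it was steep with vector $w_i$, set $r:=-\Lambda^{-1/2}w_i$ and begin a wall phase.

**Zigzag phase.** The scale remains $D$. In a fresh subspace take a new unit vector $e$, and vectors $v_0,\dots,v_N\perp e$ with

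$$v_i^Tv_j=(-1)^{i-j}\exp\big(-6\varepsilon^2(i-j)^2\big).$$

They exist because the Gaussian kernel is positive definite. Set

$$S:=\operatorname{span}\{v,e,v_0,\dots,v_N\},\quad r:=0,\quad u_0=v+v_0-\varepsilon e,\quad u_i=v_i-\varepsilon e\ \ (i\ge1),$$

and start a new piece $W:=0$. Denote the successive points by $\hat x_0,\hat x_1,\dots$. If $z(\hat x_i)<PD$, add to $W$ the wall with index $i$ and $\xi_i=u_i^T\hat x_i-\varepsilon^3D$, and answer with $W$. Otherwise begin a wall phase at $\hat x_i$.

### 3.3 Analysis of the Phases

The statements from here to Lemma 3.6 are proved together by induction on time. In particular, we may use the bound $\|x_k\|\le Kd_k$ of (3.7), that is, $\mu\|x_k\|\le d_k$. Its proof involves only the steps already taken.

**Lemma 3.3.** *Suppose that the first point of a wall phase satisfies*

$$\delta>0,\qquad\rho\ge0,\qquad2z+\rho\ge0,\qquad\|\Pi x\|\le15\delta/\varepsilon. \tag{3.4}$$

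*Then every tested point satisfies (3.4), $|z|\le3\delta$, $\sqrt Q\le C\delta/\varepsilon$ and $\sigma\le\delta^2/10$. Each step increases $\delta$ by at least $\varepsilon h_k\|p_k\|/9$. Each step after the first $m$ multiplies $\delta$ by at least $1+\varepsilon/(300K)$.*

*Proof.* At an answered point, $W\ge0.9Q$ and $p_k^Tx_k\ge2W$. Hence $\|p_k\|\ge\sqrt Q\ge\delta$. The vector $p_k$ is a nonnegative combination of the $u_i$, so $-e^Tp_k\ge\varepsilon\|p_k\|/2$ and $r^Tp_k=0$. Now (3.2) gives the stated increase of $\delta$ and preserves (3.4). The bounds on $z$ and $Q$ follow from (3.4).

After $m$ steps, all stored quotients come from $W+\frac\mu2\|\cdot\|^2$. Then $h_k\ge1/(32K)$, which gives the growth factor. Consequently the sum of $\delta^2$ over the points tested so far is at most $400K/\varepsilon$ times its last term. This proves the bound on $\sigma$. □

**Lemma 3.4.** *An affine phase has the following properties.*

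1. *It answers at most $3m$ points. They satisfy $H\le3/P^3$, $\|\Pi x_k\|\le CD$ and $\psi_k\ge D^2/2$. Each of its pieces is at most $-D^2$ at the origin.*
2. *At each such point, every other piece of the phase is at most $\psi_k-64^{-m}D^2/20$. The steps between these points have $b_k\le90\cdot64^m\Lambda^2$.*
3. *At each such point, $W(x_k)\le\psi_k-D^2/K^2$. If a zigzag phase follows, the old $W$ vanishes at the end point.*
4. *At the end point, $\|\Pi x\|+|\rho|+|v^Tx|\le CD\max\{1,H\}$ for the old $S$ and $r$. If a wall phase follows, it starts with (3.4) and $\delta\ge PD\max\{1,H\}/30$. In that case the new $Q$ is at most $CD^2$ at the points answered in the affine phase.*

*Proof.* By (3.2), all points of the phase and its end point have the form

$$x=(1-\mu H)\bar x-H\nabla\beta-\sum_i\lambda_iw_i,\qquad\lambda_i\ge0.$$

Computing $\nabla Q$, we obtain

$$\Pi x=(1-\mu H-4H)\Pi\bar x+6H\bar\delta e,\qquad v^Tx=DH,\qquad w^Tx=-PDH, \tag{3.5}$$
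$$\rho(x)=(1-\mu H)\rho(\bar x)-\|r\|^2H\big(4\rho(\bar x)-2z(\bar x)\big). \tag{3.6}$$

1. If one piece answers $m+1$ consecutive points, then $B_k=\mu$ and the next step ends the phase. A flat piece is never replaced. Hence there are at most $3m$ points, and they have $H\le3m\tau$. At these points $\beta\ge0.9D^2-H(P^2+C)D^2\ge0.8D^2$, and the current $\zeta$ is at least $-D^2/10$. Finally, $\beta(0)=-D^2-\sigma+\eta\bar\delta^2\le-D^2$.

2. The update keeps all answered values of $\zeta$ at least $o_+$. A discarded $\zeta$ is at most $o_-$ when it is discarded, and shrinking keeps it at most $o_-+\mu D^2$. At the earlier points a new $\zeta$ equals its offset, which lies below the old $o_+$ by the new length of the interval. This length is always at least $64^{-m}D^2/10$, which proves the first assertion. A step within one piece has $b_k=\mu$. A step between two pieces has $s_k^Ty_k\ge\Delta_{k,k+1}+\Delta_{k+1,k}\ge64^{-m}D^2/10$ and $\|y_k\|\le3\Lambda D$.

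3. Since $W(\bar x)<D^2$, we have $(u_i^T\bar x-\xi_i)_+\le D/\sqrt{c_0}$. For $H\le1/7$, (3.5) gives

$$u_i^Tx-\xi_i\le(u_i^T\bar x-\xi_i)_+-6\varepsilon H\bar\delta.$$

As $\bar\delta\ge\varepsilon D/C$, it follows that $W(x)\le(1-16\Lambda^2H)_+W(\bar x)$. This is zero if $H\ge\tau$, which proves the second assertion.

A step lowers the current piece by at most $2\Lambda^2D^2h_k$, and a change of piece raises the value. Hence

$$\psi_k\ge\beta(\bar x)-4\Lambda^2D^2H\ge W(\bar x)+\eta\bar\delta^2-4\Lambda^2D^2H.$$

If $W(x_k)>D^2/4$, these two estimates give $\psi_k-W(x_k)\ge\eta\bar\delta^2\ge D^2/K^2$. Otherwise the assertion follows from $\psi_k\ge D^2/2$.

4. The first bound follows from (3.5) and (3.6). After a flat piece with $H>1/7$, the new $\rho$ equals $PDH$. After a steep piece it is at least $\sqrt\Lambda Dh_k=PDh_k/\tau$, and $H\le(3m+1)h_k\le h_k/\tau$. In both cases $\rho\ge PD\max\{1,H\}/7$, which gives (3.4) and the bound on $\delta$.

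At the answered points the new $\rho$ lies in $[0,D]$. This follows from $H\le3/P^3$ in the flat case, and from $\zeta\ge-D^2/10$ in the steep case. Hence the new $Q$ is at most $CD^2$ there. □

The initial step size $h_0$ may exceed $1/\mu$. This does no harm: the formulas above remain valid, and at that time $W=0$, $r=0$ and there are no older pieces.

**Lemma 3.5.** *In a zigzag phase, each new wall vanishes at the origin and at the $J$ preceding points. The answered points satisfy $\|\Pi\hat x_i\|\le CPD/\varepsilon$ and $W(\hat x_i)\ge Q(\hat x_i)+D^2$. The phase lasts at most $N$ steps. The next wall phase starts with (3.4) and $\delta\ge PD/3$, and the total length of the steps is at most $12\delta/\varepsilon$.*

*Proof.* Put $\gamma_i=2c_i\varepsilon^3D$, and let $t_i$ be $\gamma_i$ times the step size chosen at $\hat x_i$. We prove by induction the assertion on the walls, together with

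$$\hat x_{i+1}-\hat x_i=-t_i\big(u_i+O(\varepsilon^7)\big),\qquad t_0\ge\tau D/5,\qquad t_i\ge qt_{i-1}.$$

These relations imply $t_i\ge\tau D/10$. They also show that step $i$ has length at most $2t_i$ and increases $z$ by at least $\varepsilon t_i/2$. So at an answered point $\hat x_i$ we have $\sum_{l<i}t_l\le2PD/\varepsilon$ and $\|\Pi\hat x_i\|\le CPD/\varepsilon$.

*The new wall.* We must show that $u_i^T(\hat x_i-x)\ge\varepsilon^3D$ when $x$ is the origin or one of the preceding points. For $i=0$, (3.5) gives $u_0^T(\hat x_0-x)=v^T(\hat x_0-x)\ge\tau D/2$. For $0\le j<i$, Lemma 3.2 gives

$$u_i^T(\hat x_i-\hat x_j)\ge q\varepsilon^2t_{i-1}-CP\varepsilon^6D\ge\varepsilon^3D.$$

For $i\ge1$, the origin and the points before the phase have $u_i^Tx=0=u_i^T\hat x_0$, so they are covered by $j=0$.

*The next step.* At $\hat x_i$ the new wall has gradient $\gamma_iu_i$. The older walls contribute at most $Cc_{i-1}PD/\varepsilon\le\varepsilon^7\gamma_i$. The term $\mu\hat x_i$ and the gradient at the previous point are also $O(\varepsilon^7\gamma_i)$. Let $s$ be the step which led to $\hat x_i$, with gradient difference $y$ and quotient $b$. Then both $y$ and the gradient of $f$ at $\hat x_i$ equal $\gamma_i(u_i+O(\varepsilon^7))$.

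For $i=0$ we have $s^Tu_0\ge hD/2$ and $\|s\|\le2PDh$ with some $h\ge\tau$. For $i\ge1$ we have $s^Tu_i=t_{i-1}(1-7\varepsilon^2+O(\varepsilon^4))$. Therefore

$$\frac{\gamma_i}b=\frac{s^Tu_i+O(\varepsilon^7\|s\|)}{\|u_i\|^2+O(\varepsilon^7)}\ \ge\ \begin{cases}\tau D/5,&i=0,\\ qt_{i-1},&i\ge1.\end{cases}$$

In particular $b\le c_i$. Also $b\ge\|y\|/\|s\|\ge\varepsilon^5c_i$.

A flat piece is created only after at least $m$ steps of the affine phase. So all other stored quotients come from that phase or from the present one, and they are at most $90\cdot64^m\Lambda^2$ or $c_{i-1}$. Thus $b$ is the largest stored quotient, and (3.3) gives $t_i\ge\gamma_i/b$. This completes the induction.

After $N$ steps we would have $z\ge N\varepsilon\tau D/20\ge PD$, so the phase ends by then. At its end $\delta=z/3$ and $\rho=0$. The steps have total length at most $4z/\varepsilon$, and $\|\Pi\hat x_0\|\le D$, so (3.4) holds. Finally, $W(\hat x_i)\ge c_0\varepsilon^6D^2\ge\varepsilon^{-6}D^2\ge Q(\hat x_i)+D^2$. □

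We now collect the consequences for the whole sequence. The scale $d_k$ is nondecreasing. Whenever a new wall phase begins, it grows by a factor at least $P/30$. The total length of the steps in a phase is at most $CP\Lambda/\varepsilon$ times the scale reached. Summing over the phases gives $\|x_k\|\le CP\Lambda d_k/\varepsilon$. From this and Lemmas 3.3–3.5 we obtain

$$\begin{gathered}\|x_k\|\le Kd_k,\qquad\|p_k\|\le K^2d_k,\qquad d_k^2/2\le\psi_k\le K^3d_k^2,\\ p_k^Tx_k-\psi_k\ge d_k^2/2,\qquad d_l\ge2d_k\quad\text{for }l\ge k+2K^2.\end{gathered} \tag{3.7}$$

### 3.4 Consistency of the Answers and Divergence

We regard $W$ as one piece from the start of a zigzag phase to the start of the next. This is legitimate because, by Lemma 3.5, adding a wall does not change the earlier answers of that piece.

**Lemma 3.6.** *If $j<k$, and $x_j$ and $x_k$ are answered by different pieces, then*

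$$\min\{\Delta_{jk},\Delta_{kj}\}\ge d_k^2/K^6.$$

*Proof.* If $k-j>J$, then $d_j\le d_k/(4K^3)$. By (3.7), both quantities are at least $d_k^2/2-K^3d_jd_k\ge d_k^2/4$.

So let $k-j\le J$. Then every vector introduced after time $j$ and up to time $k$ is orthogonal to $x_j$ and to the vectors in use at time $j$. Two points of the same affine phase are covered by Lemma 3.4(2). Three comparisons remain.

*(i) An affine piece at a point before its phase.* We claim that, in the wall phases after time $j$,

$$\psi_j\ge Q(x_j)-\sigma \tag{3.8}$$

holds before each increase of $\sigma$. For points answered in the current wall phase, this is the test. It remains to check (3.8) at the start of a wall phase, where $\sigma=\delta^2/20\ge P^2D^2/18000$.

After a zigzag phase, the points of that phase satisfy $\psi_j\ge Q(x_j)$, and earlier points satisfy $Q(x_j)\le D^2$.

After an affine phase, the points of that phase are covered by Lemma 3.4(4). At an earlier point the new $\rho$ is zero, so $Q_{\rm new}(x_j)\le Q_{\rm old}(x_j)+z(x_j)^2$. Here $|z(x_j)|\le CD$. Indeed, $z(x_j)$ is zero if $x_j$ precedes the choice of $e$. It is $O(d_j)$ at wall and affine points, and at zigzag points it lies between zero and its value at the end of that phase. The old $\sigma$ is at most $D^2$, so induction gives $\psi_j\ge Q_{\rm new}(x_j)-CD^2$. This proves (3.8).

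Now let $\beta+\zeta$ be the piece which answers $x_k$. The terms in $v,w,w_i$ vanish at $x_j$, the offset is nonpositive, and $Q$ is convex. Hence (3.8) gives $(\beta+\zeta)(x_j)\le\psi_j-\eta\bar\delta^2$. Therefore $\Delta_{kj}\ge d_k^2/K^2$.

*(ii) An affine piece at a point after its phase.* Let $\beta+\zeta$ answer $x_j$, and let $D,S,r,v$ belong to its phase. We show that $(\beta+\zeta)(x_k)\le\psi_k/2$. The constant term is negative, so

$$(\beta+\zeta)(x_k)\le CD\big(\|\Pi x_k\|+|r^Tx_k|+|v^Tx_k|\big)+PD\,w^Tx_k+\Lambda D\,w_i^Tx_k, \tag{3.9}$$

where the last term is absent for a flat piece.

The expression in parentheses is at most $C\sqrt{\psi_k}$. For components in the subspace which is current at time $k$, this follows from Lemmas 3.3–3.5. Each of the other components has only shrunk since the end point of some affine phase, where Lemma 3.4(4) bounds it by $C$ times the scale. Also $D\le C\sqrt{\psi_k}/P$. So the first term of (3.9) is at most $C\psi_k/P$.

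The last two terms are nonpositive at the end point of the phase. Afterwards they only shrink, with one possible exception. This is the term whose vector defines the next vector $r'$. It equals $-\Lambda'D\rho'(x)/\|r'\|$, where $\rho'(x)=r'^Tx$, $\Lambda'\in\{P,\Lambda\}$ and $\Lambda'\|r'\|^3\le P$. It also only shrinks, except during the next affine phase, whose scale is $D'\ge PD/30$.

In that phase, (3.4), (3.6) and $\mu\le\|r'\|^2$ give

$$\rho'(x)\ge(1-6\|r'\|^2H)\,\rho'(\bar x).$$

So the term can become positive only at the end point, and only if $6\|r'\|^2H>1$. In that case $-\rho'\le36\|r'\|^4H^2D'$, and the term is at most $C(D'H)^2$. By Lemma 3.4(4), all scales from then on are at least $PD'H/30$. Hence the term is at most $C\psi_k/P^2$.

For large $P$ we conclude that $\Delta_{jk}\ge\psi_k/2\ge d_k^2/4$.

*(iii) A piece $W$ at a point answered by another piece.* Let $\{i,l\}=\{j,k\}$, and let $W$ answer $x_i$. We take $W$ with the walls it has received up to time $k$. Then

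$$W(x_l)\le\psi_l-d_l^2/K^2.$$

While $W$ is current, this is Lemma 3.4(3). If $x_l$ precedes the creation of $W$, then $W(x_l)=0$ by Lemma 3.5. Once $W$ has been replaced, again $W(x_l)=0$, because $W$ vanishes at the point of replacement and the component in its subspace only shrinks afterwards.

The function $\sqrt W$ is convex. Hence $\psi_i+p_i^T(x_l-x_i)\le2\sqrt{\psi_iW(x_l)}-\psi_i$, and so

$$\Delta_{il}\ge d_l^2/K^2+\big(\sqrt{\psi_i}-\sqrt{W(x_l)}\big)^2.$$

If $l=k$, the first term suffices. If $i=k$ and $\psi_l\le\psi_k/4$, the second term is at least $\psi_k/4$. Otherwise $d_l^2\ge d_k^2/(8K^3)$ by (3.7), and the first term suffices again. □

**Theorem 3.7.** *There is an absolute constant $C_1$ with the following property. Let $m\ge1$, and let both $n$ and $L/\mu$ be at least $\exp(C_1m^2\log2m)$. For every rule of memory $m$ and every $x_0\ne0$, there is $f\in\mathcal F(\mu,L)$ with $x_*=0$ and $f_*=0$ for which $\|x_k\|\to\infty$ at least geometrically.*

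*Proof.* After multiplying the objective function by a constant, we may assume that $\mu=1/K$. Add the triple $(0,0,0)$ to the answers, and put $L_0=2K^{10}$.

Condition (3.1) holds for two points answered by the same piece, since every piece is convex with $16K$-Lipschitz gradient. It holds for all other pairs by Lemma 3.6 and (3.7).

The same argument applies to each finite initial part of the sequence. So the data shown to the rule always come from a function in $\mathcal F(\mu,L_0+\mu)$, and (3.3) is valid at every step of the induction.

Lemma 3.1 now gives a single function $f=\psi+\frac\mu2\|\cdot\|^2$ on which the rule generates the whole sequence. Its condition number is at most $2K^{11}+1$, and the construction needs only $n\ge K^5$. Finally, $L_0\|x_k\|^2\ge2\psi_k\ge d_k^2$, and $d_k$ grows at least geometrically by (3.7). □

The quantities $\mu,L,x_*,f_*$ are fixed before $f$ is constructed, so the theorem also covers rules which know them. By (3.3), it covers every deterministic rule with $\mu\le\alpha_k\le B_k$.

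*Proof of Theorem 1.1.* Theorem 3.7 gives $\log\kappa<C_1m_*^2\log2m_*$, which is the lower bound. For the upper bound take

$$N=\Big\lceil\frac{2\log\kappa}{\log\log\kappa}\Big\rceil,\qquad m=\big\lceil2C_0\sqrt N\log N\big\rceil+9,\qquad\theta=\kappa^{3/m}$$

in Algorithm TEBB. For large $\kappa$, condition (2.6) holds and $N\theta^2=\kappa^{o(1)}$. Theorem 2.4 completes the proof. □

**Corollary 3.8.** *Let the memory allowed at step $k$ be $m_k$, where $\{m_k\}$ is nondecreasing. There is a deterministic choice of weights which converges without line search on every smooth strongly convex function, in every dimension and from every starting point, if and only if $m_k\to\infty$.*

*Proof.* Necessity follows from Theorem 3.7. For sufficiency, restart Algorithm TEBB from the last two iterates at each time $k=2^i$, with $\theta=2$ and $m=N=\min\{m_k,i\}$. While this number is less than two, use any admissible steps.

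For a fixed $f$, condition (2.6) holds for all large $i$. By Theorem 2.4, the squared error grows by at most a factor $96i\kappa^2$ within period $i$. Over the whole period it is multiplied by at most $96i\kappa^2\exp(-2^i/(256i\kappa))$. Hence $x_k\to x_*$. □

## 4 Concluding Remarks

We have shown that a choice of weights in the extended Barzilai-Borwein method can replace the line search on smooth strongly convex functions. For deterministic rules, uniformly in the dimension, the memory required is $(\log\kappa)^{1/2+o(1)}$.

The two bounds differ by a factor $\log\log\kappa$. The dimension in Theorem 3.7 grows with $m$, so bounded memory may still suffice in a fixed dimension. Random weights are not covered by the lower bound. Finally, our constants have not been optimized, and Algorithm TEBB has not been tested numerically.
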